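# Classifying high multiplicity scheduling with fixed processing times and weights *via* bidirected quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider high multiplicity scheduling on unrelated machines with capacities, release times and machine-dependent weights, where the objective is the total weighted completion time. We ask for which fixed finite sets $\mathcal P$ of processing times and $\mathcal W$ of weights, all positive rationals, the problem is solvable in polynomial time. The cases $|\mathcal P|=1$ and $|\mathcal W|=1$ are known. Unless P = NP, there is exactly one more: both sets have two elements, and of their two ratios one is at most 2 and the other at least 2. This case is solved by non-bipartite matching. Every remaining case is NP-hard to approximate within some constant factor. The polynomial cases are P-complete even on dense instances, except for $|\mathcal P|=|\mathcal W|=1$, which is in NC. For polynomially bounded release times they have fully RNC approximation schemes, with no lower bound required on the optimum. When assignments may be forbidden, we classify all finite sets of (processing time, weight) pairs as polynomial or hard to approximate.

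**Mathematics Subject Classification.** 68Q17, 68W10, 68W25, 90B35, 90C20.

**Keywords and phrases.** High multiplicity scheduling, quadratic programming, matching, P-completeness, parallel approximation.

## 1. Introduction

An instance of high multiplicity scheduling lists the types of jobs and gives, in binary, the number of jobs of each type. In the general model, a job of type $j$ has processing time $p_{ij}$ and weight $w_{ij}$ on machine $i$, and the total weighted completion time is to be minimized. Unless P = NP, this model has no polynomial time approximation scheme [8]. Granot, Skorin-Kapov and Tamir [5] solved two special cases by convex quadratic flows. In the *weighted model with identical processing requirements*, $p_{ij}$ does not depend on $j$. In the *unweighted model with variable processing requirements*, $w_{ij}$ does not depend on $j$.

Serna and Xhafa [17] studied the parallel approximability of these two models on *dense* instances, where times and weights are bounded by constants and the optimum is at least quadratic in the number of jobs. They left open whether dense instances are P-complete, and whether denseness is needed for approximation.

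The restriction to constants raises an earlier question. If the processing times come from a fixed finite set $\mathcal P$ and the weights from a fixed finite set $\mathcal W$, are these two models the only tractable ones? We show that there is a third:

$$\mathcal P=\{p,\alpha p\},\qquad \mathcal W=\{w,\beta w\},\qquad 1<\min(\alpha,\beta)\le 2\le\max(\alpha,\beta).$$

We also show that there is no fourth, unless P = NP. For example, processing times in $\{2,3\}$ give a polynomial problem with weights in $\{1,5\}$, and a problem that is hard to approximate with weights in $\{2,3\}$. Processing times in $\{1,2\}$ can be combined with any two weights, but with no three.

This classification assumes that every job may run on every machine. If assignments may be forbidden, the third model becomes hard. In that setting we classify every finite set of pairs $(p,w)$: the problem is polynomial if each pair has the smallest processing time or the smallest weight in the set, and hard to approximate otherwise.

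We then return to the two questions of [17], for fixed $\mathcal P$ and $\mathcal W$ and no forbidden assignments. Dense instances are P-complete in every polynomial case other than $|\mathcal P|=|\mathcal W|=1$, which answers the first. For the second, we remove the lower bound on the optimum in all three models. Our scheme is randomized and needs polynomially bounded release times.

To our knowledge, the third model and both classifications are new. The closest earlier results have one parameter and a different objective. Lenstra, Shmoys and Tardos [12] showed that makespan minimization with two processing times is solvable by matching if their ratio is 2, and is NP-hard otherwise. Akrami *et al.* [1] classified Nash social welfare with two values, also using matching. Results for few job types, such as [10], concern a different restriction, since our number of types is unbounded.

Several of our tools are known. Integer programs with two entries $\pm1$ per column reduce to matching by Edmonds and Johnson [4], and our proximity argument follows [6, 7]. The treatment of laminar convex costs by flows is standard [2, 14]. The layout of our hardness reduction comes from [12], and scaling to a small instance follows the approximation of flows in [16]. The new ingredients are a sum of squares for the third model, the encoding of its one global constraint as a matching constraint, and the polynomials that certify hardness in all remaining cases.

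Section 2 contains definitions and cited results. Section 3 gives the algorithm and Section 4 the hardness proofs. In Section 5 we assemble the classifications and treat the parallel setting. Some open questions close the paper.

## 2. Preliminaries and definitions

NC is the class of problems solvable in polylogarithmic time with polynomially many processors, and RNC is its randomized counterpart. P-completeness refers to logspace reductions. We call a problem *hard to approximate* if, for some $\varepsilon_0>0$, approximating it within $1+\varepsilon_0$ is NP-hard.

### General model

There are $n$ types, with $n_j$ jobs of type $j$, and $N=\sum_j n_j$. Machine $i\in\{1,\dots,m\}$ is released at a rational time $r_i\ge0$ and accepts at most $c_i$ jobs. We assume $c_i\le N\le\sum_i c_i$. All numbers are written in binary.

A *kind* is a pair $a=(p_a,w_a)$ of positive rationals, and kinds are compared coordinatewise. Type $j$ has kind $(p_{ij},w_{ij})$ on machine $i$. A *schedule* is a non-negative integer matrix $x$ with $\sum_i x_{ij}=n_j$ and $\sum_j x_{ij}\le c_i$.

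By Smith's rule [18], each machine runs its jobs in non-increasing order of $w/p$. For a multiset $z$ of kinds, put

$$q(a,b)=\min(p_aw_b,\;p_bw_a),\qquad Q(z)=\sum_{a,b}q(a,b)z_az_b .$$

A machine released at time $r$ that receives $z$ has cost

$$f(z)+r\sum_a w_az_a,\qquad\text{where}\quad f(z)=\tfrac12Q(z)+\tfrac12\sum_a p_aw_az_a. \tag{1}$$

Thus $f$ charges $p_aw_a$ for each job and $q(a,b)$ for each unordered pair of distinct jobs. Two properties follow.

- *Monotonicity.* Changing the kind of one job from $a$ to $b\ge a$ raises the cost by at least $p_bw_b-p_aw_a$.
- *Symmetry.* Exchanging the two coordinates of all kinds leaves $Q$ and $f$ unchanged. Scaling one coordinate of all kinds multiplies $Q$ and $f$ by the scaling factor.

**Definition 2.1** (the problems). *Let $\mathcal P,\mathcal W$ be non-empty finite sets of positive rationals. The problem $\mathrm{HM}(\mathcal P,\mathcal W)$ is the general model with all kinds in $\mathcal P\times\mathcal W$. For a non-empty finite set $\Gamma$ of kinds, $\mathrm{HM}^\infty(\Gamma)$ is the variant in which each pair $(i,j)$ either has a kind in $\Gamma$ or is forbidden, meaning that $x_{ij}=0$ is required.*

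Following [17], a family of instances is *dense* if its processing times, weights and release times are bounded by constants and its optimum is $\Omega(N^2)$.

**Definition 2.2** (hooks and straddling rectangles). *A finite set of kinds is a* hook *if each member has the smallest processing time or the smallest weight occurring in the set. A* straddling rectangle *is a set $\{p,\alpha p\}\times\{w,\beta w\}$ with $1<\min(\alpha,\beta)\le2\le\max(\alpha,\beta)$. The pair $(\mathcal P,\mathcal W)$ is* admissible *if $|\mathcal P|=1$, or $|\mathcal W|=1$, or $\mathcal P\times\mathcal W$ is a straddling rectangle.*

**Definition 2.3** (bidirected QP). *A bidirected quadratic program has the form*

$$\text{(BQP)}\quad\begin{cases}\min & F(\xi)=\sum_{e=1}^d(\gamma_e\xi_e^2+\delta_e\xi_e)\\ \text{s.t.} & D\xi=\rho,\quad 0\le\xi\le\mu,\quad \xi\text{ integral},\end{cases}$$

*where $\rho,\mu$ are integral, $\gamma_e\ge0$ and $\delta_e$ are rational, and each column of $D$ has exactly two non-zero entries, each equal to $1$ or $-1$.*

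We use the following results.

**Theorem 2.4** [3, 9, 13]. *Continuous convex quadratic programs with rational data can be solved exactly in polynomial time. A minimum weight perfect matching in a graph can be found in polynomial time, and in RNC if the weights are integers given in unary.*

In three-dimensional matching we are given disjoint sets $X,Y,Z$ of size $\nu$ and a set of triples in $X\times Y\times Z$. A *matching* is a set of pairwise disjoint triples.

**Theorem 2.5** [15]. *There are constants $B_0$ and $\theta>0$ such that, for instances in which every element lies in between $1$ and $B_0$ triples, it is NP-hard to distinguish whether some matching has size $\nu$ or every matching has size at most $(1-\theta)\nu$.*

**Theorem 2.6** [11]. *Given a directed network with binary integer capacities and an integer $F_0\ge0$, it is P-complete to decide whether the maximum flow value is at least $F_0$.*

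## 3. Solving the tractable models via bidirected quadratic programming

A *hook machine* is a machine whose allowed types have kinds forming a hook. A *straddling machine* allows every type, and its kinds lie in a straddling rectangle. In the following theorem the hooks and rectangles are part of the input and may differ from machine to machine.

**Theorem 3.1.** *If every machine is a hook machine or a straddling machine, then in polynomial time we can find an optimal schedule or decide that none exists.*

In both models of [5], with positive data, all machines are hook machines. The proof has two steps:

1. write the scheduling instance as an instance of (BQP);
2. solve (BQP) by one continuous quadratic program and one perfect matching.

### 3.1. Reducing scheduling to bidirected QP

We describe each machine by a few equations and an output variable $s_i$. The index $i$ is omitted from the other local variables. A machine that fits both descriptions is treated as a hook machine.

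**Hook machines.** Introduce $x_{ij}$ for each allowed type. Let $p_0$ and $w_0$ be the smallest processing time and the smallest weight on the machine. List the types with processing time $p_0$ by their weights $w_1\le\dots\le w_k$. The other types have weight $w_0$; list them by their processing times $p_1\le\dots\le p_l$.

Let $V_\tau$ count the jobs whose type has position at least $\tau$ in the first list, and define $U_\tau$ likewise for the second. If $j(\tau)$ and $j'(\tau)$ are the types in position $\tau$ of the two lists, the equations are

$$V_\tau=V_{\tau+1}+x_{i,j(\tau)},\qquad U_\tau=U_{\tau+1}+x_{i,j'(\tau)},\qquad s_i=V_1+U_1, \tag{2}$$

where $V_{k+1}$ and $U_{l+1}$ stand for $0$. The capacity constraint is $s_i\le c_i$.

The value of $q$ is $p_0\min(w_\tau,w_{\tau'})$ within the first list, $w_0\min(p_\tau,p_{\tau'})$ within the second, and $p_0w_0$ between the lists. Hence

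$$Q=p_0w_0s_i^2+p_0\sum_{\tau=1}^k(w_\tau-w_{\tau-1})V_\tau^2+w_0\sum_{\tau=1}^l(p_\tau-p_{\tau-1})U_\tau^2, \tag{3}$$

and all coefficients are non-negative.

**Straddling machines.** Here we use the following identity.

**Lemma 3.2.** *Let $1<\alpha\le\beta$. Take $A$, $V$, $U$ and $h$ jobs of the respective kinds*

$$a=(1,1),\qquad a'=(1,\beta),\qquad a''=(\alpha,1),\qquad b=(\alpha,\beta).$$

*Put $g=V+h$, $t=A+V+U+h$ and $s=t+h$. Then*

$$Q=(\alpha-1)(s^2+V^2+U^2)+(2-\alpha)t^2+(\beta-\alpha)g^2+(\alpha-1)(\beta-2)h^2. \tag{4}$$

*Proof.* In the order $a,a',a'',b$, the matrix of $q$ is

$$\begin{pmatrix}1&1&1&\alpha\\ 1&\beta&1&\beta\\ 1&1&\alpha&\alpha\\ \alpha&\beta&\alpha&\alpha\beta\end{pmatrix}.$$

The form $(\alpha-1)s^2+(2-\alpha)t^2$ has entry $1$ among the first three kinds, $\alpha$ between each of them and $b$, and $3\alpha-2$ at $(b,b)$. Adding the terms in $V^2$, $U^2$ and $g^2$ makes every entry correct except possibly $(b,b)$. With the last term, that entry is $3\alpha-2+\beta-\alpha+(\alpha-1)(\beta-2)=\alpha\beta$. □

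The coefficients in (4) are all non-negative exactly when $\alpha\le2\le\beta$. By symmetry, on a straddling machine we can name the four kinds so that $Q$ is a positive multiple of (4) with $\alpha\le2\le\beta$. The kind $b$ is the largest of the four.

Introduce $x_{ij}$ only for the types of kind $a$, $a'$ or $a''$ on this machine, and call these three sets of types $J$, $J'$ and $J''$. Jobs of kind $b$ are represented only by their total number $h$. The equations are

$$V=\sum_{j\in J'}x_{ij},\quad U=\sum_{j\in J''}x_{ij},\quad g=V+h,\quad t=g+U+\sum_{j\in J}x_{ij},\quad s_i=t+h. \tag{5}$$

The capacity constraint is $t\le c_i$.

**The whole program.** For each type introduce a variable $y_j$, which counts its jobs that are charged at the largest kind of some straddling machine. Write $h_i$ for the variable $h$ of a straddling machine $i$. We need $\sum_i h_i=\sum_j y_j$, but $h_i$ already occurs in two equations. We therefore impose

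$$\sum_i x_{ij}+y_j=n_j\quad(1\le j\le n),\qquad\qquad \sum_i s_i-\sum_j y_j=N. \tag{6}$$

All sums range over the variables that have been introduced. All variables are integers between $0$ and $2N$, subject also to the capacity bounds.

The objective is the sum of (1) over the machines. The form $Q$ is written as in (3) or (4), and the linear terms are written in the variables $x_{ij}$ and $h_i$.

**Proposition 3.3.** *This program is an instance of (BQP) with the same optimum as the scheduling instance. An optimal solution yields an optimal schedule in NC.*

*Proof.* Each $x_{ij}$ and each $s_i$ occurs once in (2) or (5) and once in (6). Each $y_j$ occurs twice in (6). Every other variable occurs in exactly two equations of its own machine. All these coefficients are $\pm1$, and the objective is separable and convex.

A schedule gives a solution of equal value by counting jobs. Conversely, take any solution. Equations (2), (5) and the first part of (6) give

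$$\sum_i s_i=\sum_{i,j}x_{ij}+2\sum_i h_i=N-\sum_j y_j+2\sum_i h_i .$$

The last equation of (6) thus says that $\sum_i h_i=\sum_j y_j$.

Assign the jobs counted by $x_{ij}$ as indicated. Distribute the jobs counted by the $y_j$ so that each straddling machine $i$ receives $h_i$ of them. These machines allow every type, so any such distribution is valid, and one can be computed by prefix sums. Each of these jobs was charged at the largest kind of its machine. By monotonicity, the schedule costs at most the value of the solution. □

### 3.2. Reducing bidirected QP to perfect matching

The next proposition combines standard arguments [4, 6, 7]. We include a proof because we need both its sequential and its parallel form.

**Proposition 3.4.** *(BQP) can be solved in polynomial time. It can be solved in RNC if $\mu,\gamma,\delta$ are integral and given in unary.*

*Proof.* Suppose first that each variable ranges over an integer interval of polynomial length. Write it as the left endpoint plus a sum of 0/1 variables, whose costs are the successive increments of its term in $F$. The increments are non-decreasing, so the resulting linear 0/1 program is equivalent to (BQP).

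In each equation, use the literal $\zeta$ for a 0/1 variable with coefficient $1$, and the literal $1-\zeta$ for one with coefficient $-1$. The equation then says that exactly $\rho'$ of its literals equal $1$, for some integer $\rho'$. If $\rho'$ is negative or exceeds the number of literals, the program is infeasible. Otherwise create $\rho'$ *row vertices* and one *port* per literal, and join each of these ports to each of these row vertices.

Every 0/1 variable now has two ports. If its two coefficients are equal, join the ports by an edge. If they differ, join both ports to a new vertex of degree two. Read a literal as $1$ when its port is matched to a row vertex. The perfect matchings then represent exactly the feasible 0/1 solutions.

Put the cost of each variable on the edges from one of its ports to the row vertices, with the sign reversed if that literal is $1-\zeta$. The weight of a perfect matching equals the objective value up to a constant. Theorem 2.4 solves this case, and in particular gives the RNC claim.

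For the general case it suffices to find short intervals that contain an optimum. We first show that every real vector $v$ with $Dv=0$ is a positive combination of at most $d$ non-zero integer vectors $g^k$ such that $Dg^k=0$, $\|g^k\|_\infty\le2$, and each non-zero entry of $g^k$ has the sign of the corresponding entry of $v$.

By negating columns, assume $v\ge0$. View each column as an edge between its two rows. If an edge of positive value enters a row with some coefficient, then the row has another edge of positive value with the opposite coefficient. Follow such edges until one is about to be traversed for the second time in the same direction. This gives a closed walk that uses each edge at most twice, and its vector of multiplicities lies in the kernel of $D$. Subtract from $v$ the largest multiple of this vector that keeps $v\ge0$. The support of $v$ shrinks, so the claim follows by induction.

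Now compute an optimum $\xi^*$ of the continuous relaxation; if the relaxation is infeasible, so is (BQP). If (BQP) is feasible, let $\xi$ be an integer optimum nearest to $\xi^*$ in the $\ell_1$ norm, and write $\xi-\xi^*=\sum_k\lambda_kg^k$ as above.

Suppose that some $\lambda_k\ge1$. Then $\xi-g^k$ and $\xi^*+g^k$ lie coordinatewise between $\xi$ and $\xi^*$, and both satisfy the equations. Convexity in each coordinate gives

$$F(\xi-g^k)+F(\xi^*+g^k)\le F(\xi)+F(\xi^*).$$

Since $F(\xi^*+g^k)\ge F(\xi^*)$, the vector $\xi-g^k$ is an integer optimum nearer to $\xi^*$, a contradiction. Hence $\|\xi-\xi^*\|_\infty<2d$, and we may restrict every variable to an interval of length at most $4d$. □

Propositions 3.3 and 3.4 prove Theorem 3.1.

## 4. Non-approximability of the remaining models

**Theorem 4.1.** *The following problems are hard to approximate, even with unit multiplicities, zero release times and no capacity limits:*

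(a) *$\mathrm{HM}(\mathcal P,\mathcal W)$, if $(\mathcal P,\mathcal W)$ is not admissible;*

(b) *$\mathrm{HM}^\infty(\Gamma)$, if $\Gamma$ is not a hook. Here each job may further be required to have the same kind on all its allowed machines.*

The proof looks for two bundles of jobs such that, at suitable prices, a machine strictly prefers both of them to every other bundle.

**Definition 4.2** (fork). *Let $u,v$ be non-empty multisets of kinds with disjoint supports, and let $K$ be the union of the supports. The pair $(u,v)$ is a* fork *if there is a polynomial $\Phi$, differing from $Q$ by a rational affine function, that is non-negative on $\mathbb Z_{\ge0}^K$ and vanishes there exactly at $u$ and $v$.*

We write multisets additively, and $|u|$ counts the members of $u$ with multiplicity. A kind $a$ is *blockable* in $\mathrm{HM}(\mathcal P,\mathcal W)$ if there is $\hat a\in\mathcal P\times\mathcal W$ with $\hat a\ge a$ and $\hat a\ne a$. In $\mathrm{HM}^\infty(\Gamma)$ every kind is called blockable.

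### 4.1. Reducing three-dimensional matching to scheduling

**Proposition 4.3.** *Suppose that the kinds available in one of the two problems contain a fork $(u,v)$ such that*

(A) *$|u|\ge3$ and all kinds in $u$ are blockable, or*

(B) *$|u|\ge2$ and all kinds in $u$ and $v$ are blockable.*

*Then the problem is hard to approximate, under the restrictions stated in Theorem 4.1.*

*Proof.* Take an instance from Theorem 2.5 with $m\le B_0\nu$ triples, and create one machine per triple. Each job has a *nominal kind* $a$ and a set of *home* machines, on which its kind is $a$. On the other machines it has kind $\hat a$ or is forbidden, according to the problem. We call the members of $u$ and $v$, counted with multiplicity, *slots*.

In case (A), attach each slot of $u$ to one of $X,Y,Z$, using all three sets. In case (B), attach each slot of $u$ to $Y$ or $Z$, using both. For every slot of $u$ and every element $e$ of its set, create one job of the slot's nominal kind. Its homes are the triples containing $e$.

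For every slot of $v$, create the following jobs of the slot's nominal kind.

- In case (A), create $m-\nu$ jobs that are at home on every machine.
- In case (B), for each $e\in X$ create $\deg(e)-1$ jobs whose homes are the $\deg(e)$ triples containing $e$.

In both cases the nominal kinds of all jobs sum to $\nu u+(m-\nu)v$. Put

$$T=\nu f(u)+(m-\nu)f(v)=O(\nu).$$

If there is a matching of size $\nu$, its machines can each take a bundle $u$ and the other machines a bundle $v$, with every job at home. This schedule costs $T$.

Now consider any schedule, and let $z_i$ be the multiset of nominal kinds on machine $i$. Since $f-\Phi/2$ is affine and $\sum_i z_i=\nu u+(m-\nu)v$,

$$\sum_i f(z_i)=T+\tfrac12\sum_i\Phi(z_i). \tag{7}$$

Call $i$ a *$u$-machine* if $z_i=u$ and all its jobs are at home. Define *$v$-machines* likewise. Call the other machines *faulty*, and let $\varphi$ be their number.

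The positive values of $\Phi$ at integer points are bounded away from zero, because its coefficients are rational. By monotonicity, a job away from home also adds at least a positive constant to the nominal cost. So by (7) the schedule costs at least $T+\eta\varphi$, for a constant $\eta>0$.

We show that there is a matching of size at least $\nu-\varphi$. On each machine exactly $|u|$ jobs with nominal kind in the support of $u$ are at home, and a $u$-machine holds them all. Two $u$-machines therefore share no element of any set to which a slot is attached.

In case (A), the $u$-machines thus form a matching. The supply of jobs permits at most $m-\nu$ $v$-machines, so there are at least $\nu-\varphi$ $u$-machines.

In case (B), the $u$-machines are disjoint in $Y$ and $Z$. For each $e\in X$, the supply of jobs permits at most $\deg(e)-1$ $v$-machines containing $e$. At least $\nu-\varphi$ elements of $X$ lie in no faulty machine, and each of them lies in a $u$-machine. Choosing one such machine for each gives the matching.

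If every matching has size at most $(1-\theta)\nu$, then $\varphi\ge\theta\nu$ and every schedule costs at least $T+\eta\theta\nu$. Since $T=O(\nu)$, the gap is a constant factor. □

### 4.2. Finding forks

**Lemma 4.4.** *Let $a=(p,w)$ and $b=(\alpha p,\beta w)$ with $\alpha,\beta>1$.*

(i) *The pair $(ka,\,b)$ is a fork for $k=\lceil\min(\alpha,\beta)\rceil$.*

(ii) *If $\alpha,\beta<2$, there is a fork $(u,\,2b)$ with $|u|=3$ and all kinds of $u$ in $(\{p,\alpha p\}\times\{w,\beta w\})\setminus\{b\}$.*

*Proof.* By symmetry assume $p=w=1$ and $\alpha\le\beta$. We use the notation of Lemma 3.2.

(i) On the kinds $a,b$ we have $Q=(A+\alpha h)^2+\alpha(\beta-\alpha)h^2$. Take

$$\Phi=(A+\alpha h-\alpha)(A+\alpha h-k)+\alpha(\beta-\alpha)h(h-1).$$

Since $\alpha\le k<\alpha+1<2\alpha$, the only non-negative integer pairs $(A,h)$ with $A+\alpha h\in[\alpha,k]$ are $(k,0)$ and $(0,1)$. Both terms vanish at these two points. At all other points the first term is positive and the second is non-negative.

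(ii) Let $u=2a+a'$ if $\alpha<\beta$, and $u=3a$ if $\alpha=\beta$. Thus $U=0$ throughout, and in the second case also $V=0$. By (4), the following polynomial differs from $Q$ by an affine function:

$$\begin{aligned}\Phi={}&(\alpha-1)(s-3)(s-4)+(2-\alpha)(t-2)(t-3)+(\beta-\alpha)(g-1)(g-2)\\&+(\alpha-1)V(V-1)-(\alpha-1)(2-\beta)h(h-2).\end{aligned}$$

It vanishes at $u$ and at $2b$, and its first four terms are non-negative at integer points. We distinguish four cases.

- If $h=0$, the last term vanishes and $s=t$. Then $\Phi=0$ forces $t=3$, and if $\alpha<\beta$ it also forces $V=1$. The only zero is $u$.
- If $h=1$, the last term, taken with its sign, is positive.
- If $h=2$, the last term vanishes and $s=A+V+4$. The only zero is $A=V=0$.
- If $h\ge3$, then $s\ge2h$, so $(s-3)(s-4)\ge(4h-6)(h-2)>h(h-2)$. Since $2-\beta<1$, we get $\Phi>0$. □

**Lemma 4.5.** *Let $a_k=(p_k,w_k)$ for $k=1,2,3$, where $p_1<p_2\le p_3$ and $w_1\ge w_2>w_3$. Then $(a_1+a_3,\,a_2)$ is a fork.*

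*Proof.* Here $q(a_k,a_l)=p_kw_l$ for $k\le l$. Let $z_k$ count the jobs of kind $a_k$, put $t=z_1+z_2+z_3$, and take

$$\begin{aligned}\Phi={}&p_1(w_2-w_3)(z_1+z_2-1)^2+(p_2-p_1)w_3(z_2+z_3-1)^2\\&+p_1w_3(t-1)(t-2)+p_1(w_1-w_2)z_1(z_1-1)\\&+(p_2-p_1)(w_2-w_3)z_2(z_2-1)+(p_3-p_2)w_3\,z_3(z_3-1).\end{aligned}$$

The coefficient of $z_k^2$ is $p_kw_k$, and that of $z_kz_l$ is $2p_kw_l$ for $k<l$. So the quadratic part is $Q$. Every term is non-negative at integer points. The first two have positive coefficients, and on $\mathbb Z_{\ge0}^3$ they vanish together only at $(1,0,1)$ and $(0,1,0)$. All other terms vanish at these two points. □

*Proof of Theorem 4.1.* (a) We have $|\mathcal P|,|\mathcal W|\ge2$. Let $a$ consist of the smallest elements of $\mathcal P$ and $\mathcal W$, and $b$ of the second smallest.

If one of the sets has at least three elements, both $a$ and $b$ are blockable. The fork of Lemma 4.4(i) has $k\ge2$ and satisfies (B).

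Otherwise both sets have two elements, and every kind except $b$ is blockable. Since the pair is not admissible, the two ratios are both above 2 or both below 2. In the first case Lemma 4.4(i) gives a fork satisfying (A). In the second case Lemma 4.4(ii) does.

(b) Since $\Gamma$ is not a hook, it contains kinds $a_1,a_2,a_3$, possibly with $a_1=a_3$, such that $p_1<p_2$ and $w_3<w_2$. If $w_1<w_2$ or $p_3<p_2$, some kind is smaller than $a_2$ in both coordinates, and Lemma 4.4(i) applies. Otherwise Lemma 4.5 applies. Either fork satisfies (B). □

## 5. Applications

### 5.1. Classification results

Theorems 3.1 and 4.1(b) immediately give the first classification.

**Theorem 5.1.** *Let $\Gamma$ be a non-empty finite set of kinds. Then $\mathrm{HM}^\infty(\Gamma)$ is solvable in polynomial time if $\Gamma$ is a hook, and is hard to approximate otherwise.*

Without forbidden assignments we also determine the parallel complexity.

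**Theorem 5.2.** *Let $\mathcal P,\mathcal W$ be non-empty finite sets of positive rationals.*

(a) *If $|\mathcal P|=|\mathcal W|=1$, then $\mathrm{HM}(\mathcal P,\mathcal W)$ is solvable in NC.*

(b) *For every other admissible pair it is solvable in polynomial time, and deciding whether the optimum is at most a given number is P-complete. P-completeness holds even for dense instances with zero release times.*

(c) *For every pair that is not admissible it is hard to approximate.*

*Proof.* Part (c) is Theorem 4.1(a), and the algorithm in (b) comes from Theorem 3.1.

(a) Scale time so that all jobs have length 1. We must select the $N$ smallest of the completion times $r_i+k$, where $1\le k\le c_i$. The number of these times whose integer part is at most an integer $\tau$ is

$$S(\tau)=\sum_i\min\bigl(c_i,\max(0,\tau-\lfloor r_i\rfloor)\bigr).$$

This function is piecewise linear with at most $2m$ breakpoints. Sort them and evaluate $S$ at all of them in parallel. One division then gives the least integer $\tau$ with $S(\tau)\ge N$. Take all times with integer part below $\tau$, recording only their number on each machine. Complete the selection by sorting the at most $m$ times with integer part $\tau$.

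(b) Choose distinct kinds $a\le b$ in $\mathcal P\times\mathcal W$. Take an instance from Theorem 2.6, without loops and with positive arc capacities $\kappa_e$.

Create one machine per vertex, whose capacity is the total capacity of the arcs leaving that vertex. Decrease this number by $F_0$ at the source and increase it by $F_0$ at the sink. If the number at the source becomes negative, the answer is no. For each arc $e$ create $\kappa_e$ jobs of one type, with kind $a$ on the two endpoints of $e$ and kind $b$ elsewhere.

The machine capacities sum to the number of jobs, so every schedule fills every machine. By monotonicity its cost is at least

$$T=p_aw_a\sum_i c_i(c_i+1)/2,$$

with equality exactly when every job is placed at an endpoint of its arc.

For such a placement, let $\phi_e$ be the number of jobs of type $e$ at the head of $e$. The load of a vertex is the capacity of its outgoing arcs, minus its outflow, plus its inflow. The loads therefore equal the machine capacities exactly when $\phi$ is a flow of value $F_0$. By integrality of flows, cost $T$ is attainable if and only if the maximum flow value is at least $F_0$.

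To make the instance dense, let $N_0$ be its number of jobs. Add a machine of capacity $N_0$ and a type of multiplicity $N_0$. The new type has kind $a$ on the new machine, and all other new pairs have kind $b$. The equivalence persists, with the new machine included in $T$. Now $N=2N_0$, and every schedule costs at least $p_aw_aN^2/8$. The construction uses only sums and products of binary numbers, and runs in logarithmic space. □

Taking $|\mathcal P|=1$, $|\mathcal W|=2$, and then the reverse, shows that dense instances of both models studied in [17] are P-complete.

### 5.2. Approximation results

**Theorem 5.3.** *Let $(\mathcal P,\mathcal W)$ be admissible. Given $\varepsilon\in(0,1]$ and an instance of $\mathrm{HM}(\mathcal P,\mathcal W)$ of size $L$ whose release times are at most an integer $R\ge1$, a randomized algorithm finds, with probability at least $1/2$, a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$. It runs in time polylogarithmic in $LR/\varepsilon$ on $(LR/\varepsilon)^{O(1)}$ processors.*

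*Proof.* After scaling by constants, we may assume that $\mathcal P$ and $\mathcal W$ consist of integers between $1$ and a constant $C$. We may also assume that $1/\varepsilon$ is an integer. Put $B=16C^2Rnm^2/\varepsilon$.

Suppose first that $N\le2B$. Round the release times up to multiples of $\varepsilon$. Every completion time is at least 1, so this raises the cost of each schedule by a factor of at most $1+\varepsilon$. The coefficients in (3), and those in (4) multiplied by the scaling factor $pw$, are integers. After multiplication by $2/\varepsilon$, the objective of the program in Section 3.1 therefore has integer coefficients. These coefficients and the bounds on the variables are polynomial in $B$. Propositions 3.3 and 3.4 solve the rounded instance exactly within the stated resources.

Suppose now that $N>2B$, and let $\Delta=\lfloor N/B\rfloor$. Form a reduced instance with multiplicities $\lfloor n_j/\Delta\rfloor$, capacities $\lceil c_i/\Delta\rceil$ and zero release times. It is feasible and has at most $2B$ jobs, so we can find an optimal schedule $x''$ for it as above.

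The matrix $\Delta x''$ exceeds each original capacity by less than $\Delta$, and misses fewer than $\Delta$ jobs of each type. Remove the excess jobs, and put all unassigned jobs in free places by prefix sums. We output the resulting schedule $\hat x$, which satisfies

$$\|\hat x-\Delta x''\|_1\le(2m+n)\Delta\le3nm\Delta .$$

To bound its cost, let $x$ be an optimal schedule of the original instance. The matrix $\lfloor x/\Delta\rfloor$ respects the reduced multiplicities and capacities, and misses at most $nm$ jobs. It extends to a schedule $x'$ of the reduced instance with

$$\|\Delta x'-x\|_1\le2nm\Delta .$$

For a matrix $y$, let $H(y)$ be the sum of $Q/2$ over the machines. If $y,y'$ are non-negative and each has total at most $N$, then $q\le C^2$ gives

$$|H(y)-H(y')|\le C^2N\|y-y'\|_1 .$$

By (1), a schedule $y$ of the original instance costs between $H(y)$ and $H(y)+2C^2RN$. By (1) and the optimality of $x''$, we have $H(x'')\le H(x')+C^2N/(2\Delta)$. Multiplying by $\Delta^2$ gives $H(\Delta x'')\le H(\Delta x')+C^2N\Delta/2$. Combining these estimates,

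$$\begin{aligned}\operatorname{cost}(\hat x)&\le H(x)+5C^2Nnm\Delta+\tfrac12C^2N\Delta+2C^2RN\\&\le\mathrm{OPT}+8C^2RnmN\Delta\\&\le\mathrm{OPT}+\frac{\varepsilon N^2}{2m}.\end{aligned}$$

Finally, $q\ge1$ and the Cauchy–Schwarz inequality give $\mathrm{OPT}\ge H(x)\ge N^2/(2m)$. □

By Theorem 5.2(c), no other pair $(\mathcal P,\mathcal W)$ has such a scheme unless NP = RP.

## Open questions

Theorem 5.3 uses randomness only to compute a perfect matching, and we do not know a deterministic NC scheme for straddling rectangles.

Theorem 3.1 covers machine-independent weights as a special case, but the hardness proof of Theorem 4.1(a) lets weights depend on the machine. Which further pairs $(\mathcal P,\mathcal W)$, if any, become tractable when they may not?

It also remains to classify arbitrary finite sets of kinds when no assignment is forbidden.
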